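# Temporal Deontic STIT Logic with Discounting and Two Named Utility Levels Is Not Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Horty's dominance ought on discrete branching time, where the utility of a history is the discounted sum of bounded real utilities of its moments. In the language of the temporal deontic STIT logic TDS, discounting is invisible: it reproduces every neutral system of obligations. Once two propositional constants name two levels of momentary utility, however, the logic has no recursive axiomatization. This holds for every discount factor, and already for one agent. For computable discount factors, validity is $\Pi^1_1$-complete over bundled trees and $\Pi^1_2$-complete over full trees. For rational discount factors, it is $\Pi^0_1$-complete over finite-state models with natural-number utilities.

## 1 Introduction

Machines that act over time commonly receive their goals as rewards. Each situation is given a number, and a course of events is judged by the discounted sum of these numbers, as in the economic theory of time preference [9]. To hold such a machine to norms, one would like a calculus that tells which obligations follow from others and which sets of obligations can arise from rewards at all.

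STIT logic [3] supplies a suitable semantics. Horty's *dominance ought* [8] derives an agent's obligations from the utilities of histories. Murakami [13] axiomatized its atemporal logic. Van Berkel and Lyon [4] joined that system with Lorini's temporal STIT logic [10] and obtained the complete logic TDS. Their utilities belong to individual worlds and may vary freely along a history. They observed that two-valued utilities on histories obstruct contrary-to-duty reasoning, and they proposed studying utility assignments that use the temporal structure. Discounting is the standard assignment of this kind. Shea-Blymyer and Abbas [16] have shown how to check Horty's oughts on a *given* weighted transition system. To our knowledge, the validity problem has remained open.

We show that the desired calculus does not exist if the language can name two levels of momentary utility. First, we define discounted models on discrete trees, with bounded real momentary utilities, and add two such constants to the language of TDS (Sec. 2). Second, we prove non-axiomatizability for every discount factor $\lambda\in(0,1)$ and every number of agents, and we determine the exact complexity in three cases (Sec. 3):

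| Models | Assumption on $\lambda$ | Validity |
|---|---|---|
| finite-state, natural-number utilities | rational | $\Pi^0_1$-complete |
| bundled trees, as in relational semantics | computable | $\Pi^1_1$-complete |
| full trees, as in Horty's semantics | computable | $\Pi^1_2$-complete |

Last, we transform every neutral frame on a discrete tree into a discounted model (Sec. 4). Thus discounting places no restriction on contrary-to-duty reasoning, and without the constants it adds no validities.

Discounting is known to cause undecidability in a many-valued linear temporal logic with an averaging operator [1], and in comparisons of automata with several discount factors [5]. Our logic is two-valued, has one discount factor, and contains no arithmetic. Closest in spirit is the work of Chodil and Kučera on probabilistic CTL [7]. They also store counters in real quantities, and they use convexity to force exact values where we use an interval with no slack. Connecting norms to facts through a propositional constant goes back to Anderson [2].

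## 2 A Discounted Temporal Deontic STIT Logic

This section presents the language and its semantics.

**Definition 1 (The Language).** Let $Ag=\{1,\dots,n\}$ with $n\ge1$. Formulae are given by

$$\phi::=p\mid\mathsf{bad}\mid\mathsf{good}\mid\neg\phi\mid\phi\land\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\mathsf G\phi\mid\mathsf H\phi\mid\otimes_i\phi$$

where $p$ is a propositional variable and $i\in Ag$.

Omitting $\mathsf{bad}$ and $\mathsf{good}$ gives the language of TDS. We write $\Diamond$, $\langle i\rangle$ and $\mathsf F$ for the duals of $\Box$, $[i]$ and $\mathsf G$.

**Definition 2 (Frames).** A *frame* consists of the following.

- A rooted tree $T$ of *moments*. Each moment $m$ has a finite depth $|m|$ and a non-empty set $\mathrm{Suc}(m)$ of immediate successors.
- A set of infinite branches $h=h_0h_1\dots$, called *histories*, such that every moment lies on a history.
- For each $m$ and $i$, a partition of $\mathrm{Suc}(m)$ into the *choices* of $i$. Any selection of one choice per agent has non-empty intersection.
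- For each $m$, a partition of $\mathrm{Suc}(m)$ into choices of $Ag$, refining those of every agent.

A *world* is a pair $(m,h)$ with $m$ on the history $h$. A frame is *full* if every branch is a history.

The worlds of a frame satisfy the choice and time conditions (C1)–(T7) of [4]. Frames that need not be full are also called *bundled*.

**Definition 3 (Discounted Models).** Let $0<\lambda<1$. A *$\lambda$-model* is a frame with a valuation of the variables at worlds, a bounded function $r:T\to\mathbb R$, and two real *levels* $r_{\mathsf{bad}}<r_{\mathsf{good}}$. The *value* of a history is

$$U(h)=\sum_{t\ge0}\lambda^t\,r(h_t).$$

A model is *finite-state* if it is the full unfolding of a finite graph whose vertices determine the choices, the utility $r$ and the valuation. It is *integral* if its utilities $r(m)$ and its two levels are natural numbers.

For $Y,Z\subseteq\mathrm{Suc}(m)$, write $Y\le Z$ if $U(h)\le U(h')$ for all histories $h$ through $Y$ and $h'$ through $Z$. A *state* for $i$ at $m$ is an intersection of one choice of each other agent. For $n=1$, the only state is $\mathrm{Suc}(m)$. For choices $K,K'$ of $i$, put $K\preceq K'$ if $K\cap S\le K'\cap S$ for every state $S$. Put $K\prec K'$ if $K\preceq K'$ and $K'\not\preceq K$. A choice $K$ at $m$ *guarantees* $\phi$ if $\phi$ holds at $(m,h)$ for every history $h$ through $K$.

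**Definition 4 (Semantics).** Variables and Boolean connectives have their usual meaning. At a world $(m,h)$:

1. $\mathsf{bad}$ holds iff $r(m)=r_{\mathsf{bad}}$, and $\mathsf{good}$ holds iff $r(m)=r_{\mathsf{good}}$.
2. $\Box\phi$ holds iff $\phi$ holds at all worlds $(m,h')$.
3. $[i]\phi$ holds iff the choice of $i$ at $m$ through which $h$ passes guarantees $\phi$. The clause for $[Ag]$ is analogous.
4. $\mathsf G\phi$ (respectively $\mathsf H\phi$) holds iff $\phi$ holds at $(m',h)$ for all strictly later (earlier) $m'$ on $h$.
5. $\otimes_i\phi$ holds iff for every choice $K$ of $i$ at $m$ that does not guarantee $\phi$, there is a choice $K'\succ K$ such that $K'$ and all $K''\succeq K'$ guarantee $\phi$.

Clause 5 is the dominance ought of [8], as used in [4]. Discounting from the current moment instead of the root would give the same comparisons. Applying a positive affine map to $r$ and to the levels also changes no truth value. In proofs we therefore assume $r_{\mathsf{bad}}=0$ and $r_{\mathsf{good}}=1$.

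We write $\inf(m)$ and $\sup(m)$ for the infimum and supremum of the values of histories through $m$.

## 3 Non-Axiomatizability and Complexity

This section proves our main result. Proofs that are not given here are in App. A.

**Theorem 1 (non-axiomatizability).** *Let $n\ge1$ and $0<\lambda<1$. Let $\mathcal C$ be a class of $\lambda$-models, and let $L$ be the set of formulae valid on $\mathcal C$.*

1. *If $\mathcal C$ contains all finite-state $\lambda$-models, then $L$ is $\Pi^0_1$-hard. For rational $\lambda$, it suffices that $\mathcal C$ contains the integral ones.*
2. *If $\mathcal C$ contains all full $\lambda$-models, then $L$ is $\Pi^1_1$-hard.*
3. *If $\mathcal C$ is the class of full $\lambda$-models, then $L$ is $\Pi^1_2$-hard.*

*In each case $L$ is not recursively enumerable. The only modalities needed are $\Box$, $\mathsf G$, $[1]$ and $\otimes_1$.*

The difficulty is that an obligation yields only an inequality, and a model may contain many unintended histories. We therefore confine values to an interval and fill it with pieces that each need a minimum length. No slack remains, so the inequalities become equations. The position of the interval, relative to the utility accumulated so far, stores the configuration of a machine.

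### Specifications

We begin by replacing formulae with a more convenient notation.

**Definition 5 (Specifications).** A *specification* has a finite set of *labels*, a start label, and two subsets of *tape* labels and *marked* labels. Each label *pays* $0$, *pays* $1$, or is *free*. There are finitely many *rules*, each of the form

$$q\to q'\mathbin{\&}q''\qquad\text{or}\qquad q\to q'<q''.$$

In the second form $q'\ne q''$. We abbreviate $q\to q'\mathbin{\&}q'$ by $q\to q'$.

A *realization* at a moment $m_0$ assigns a rule to $m_0$ and to each of its descendants. The left side of the rule is the label of the moment. We require that $m_0$ has the start label, and:

- **(R1)** If the label of $m$ pays $b$, then $r(m)=b$.
- **(R2)** The labels of the successors of $m$ are exactly those on the right side of its rule.
- **(R3)** If the rule of $m$ is $q\to q'<q''$, then $m$ has successors $m',m''$ labelled $q',q''$ with $\sup(m')\le\inf(m'')$.
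- **(R4)** On every history through $m_0$, each tape moment is followed by some later moment of utility $1$, and only finitely many moments are marked.

A realization is *clean* if $m_0$ is the root, all branches are histories, distinct successors of a moment have distinct labels, and $\inf(m')<\sup(m'')$ in (R3).

Realizations do not depend on choices or valuations. We call a decorated tree *regular* if it has finitely many subtrees up to isomorphism.

**Lemma 1.** *From a specification one can compute a formula $\phi$ with the following properties.*

1. *If $\phi$ holds at $(m_0,h)$ in a $\lambda$-model, then there is a realization at $m_0$.*
2. *If a tree with bounded utilities has a clean realization, then $\phi$ has a full $\lambda$-model with the same set of momentary utilities. This model is finite-state if the tree, with its rules and utilities, is regular.*

### Spacers and Blocks

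Fix an integer $N\ge15$ such that $\gamma:=\lambda^N<\lambda^2(1-\lambda)$. The formulae we construct depend on $\lambda$ only through $N$. Put

$$W=\lambda^{10},\qquad s_i=\lambda^{14-i}\ \ (i=1,2,3),\qquad\delta=\lambda^{14}.$$

For an infinite binary word $x=x_0x_1\dots$, let $v(x)=\delta\sum_jx_j\gamma^j$. Then $v(dx)=d\delta+\gamma v(x)$ for each bit $d$. Since $\gamma<1/2$, the map $v$ is strictly increasing for the lexicographic order. Since $1-\gamma>\lambda$, we have $0\le v(x)<W$.

We use three devices. Each occurrence receives fresh labels, which pay $0$ unless stated otherwise. Depths are counted from a reference moment that will be clear in each case.

- A *track* is a sequence of labels joined by unary rules. It pays $1$ at a prescribed finite set of depths. It either ends in a loop paying $0$ or reaches a prescribed label at depth $N$.
- A *spacer* $\mathrm{Sp}(\ell)$ has a length $\ell=\sum_{a\in A}\lambda^a-\sum_{b\in B}\lambda^b$, where $A,B$ are finite sets of integers $\ge10$. It is a free label with an $\&$-rule leading to two endless tracks, which pay at the depths in $A$ and in $B$.
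- A *list* $\langle I_1,\dots,I_k\rangle$ is a label whose rule has right side $I_1<\langle I_2,\dots,I_k\rangle$. Here $\langle I_k\rangle$ means $I_k$.

The free utility lets a spacer sit anywhere. Its two values always differ by $\ell$, on the scale of the reference moment.

**Definition 6 (Block Systems).** A *block system* has finitely many *sorts*, each with finitely many *options*. An option is a set of one to three *rows*. A row has the form $(d;p_1,\dots,p_k;d')$, where $d,d'$ are bits, $k\in\{1,3\}$, and the $p_i$ are sorts.

We translate a block system into labels and rules. Each sort is a label paying $0$. A moment with such a label is a *block*, and serves as reference moment. Each option gives a rule for its sort that leads, in at most two steps using $\&$-rules, to one list for each of its rows. The list for $(d;p_1,\dots,p_k;d')$ is

$$\langle\mathrm{Sp}(\ell_0),\mathrm{Tr}_1,\mathrm{Sp}(\ell_1),\dots,\mathrm{Tr}_k,\mathrm{Sp}(\ell_k)\rangle.$$

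The track $\mathrm{Tr}_i$ pays only at depth $14-i$ and reaches $p_i$ at depth $N$. The lengths are

$$\ell_0=s_1-d\delta,\qquad\ell_i=s_{i+1}-s_i-\gamma W\ \ (0<i<k),\qquad\ell_k=W+d'\delta-s_k-\gamma W.$$

They have the required form, and they are positive by the choice of $N$. Every item of the list begins at depth at most $8$, before any payment is due.

The *origin* of a moment $m$ is $o(m)=\sum_{m'}\lambda^{|m'|}r(m')$, summed over $m$ and its ancestors. For a block $m$, define

$$\mathrm{lo}(m)=\frac{\inf(m)-o(m)}{\lambda^{|m|}},\qquad\mathrm{hi}(m)=\frac{\sup(m)-o(m)}{\lambda^{|m|}}-W.$$

In any one model these numbers are uniformly bounded, because $r$ is bounded.

**Lemma 2 (row inequalities).** *Suppose that in a realization a block $m$ uses an option containing $(d;p_1,\dots,p_k;d')$. Then $m$ has descendants $m_1,\dots,m_k$ at depth $|m|+N$, of sorts $p_1,\dots,p_k$, with*

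$$\mathrm{lo}(m)\le d\delta+\gamma\,\mathrm{lo}(m_1),\qquad\mathrm{hi}(m_i)\le\mathrm{lo}(m_{i+1})\ \ (i<k),\qquad d'\delta+\gamma\,\mathrm{hi}(m_k)\le\mathrm{hi}(m).$$

For the converse we use *derivations*. A derivation is a tree in which each node carries a triple $(p,x,y)$ and an option of the sort $p$, where $x,y$ are infinite binary words. For each row $(d;p_1,\dots,p_k;d')$ of that option, there must be words $z_0,\dots,z_k$ with $x=dz_0$ and $y=d'z_k$. The children of the node carry the triples $(p_i,z_{i-1},z_i)$ arising from these rows.

**Lemma 3 (filling the interval).** *A derivation with root $(p,x,y)$ unfolds into a tree with bounded utilities that satisfies (R1)–(R3) and the cleanness conditions. Its blocks are the nodes of the derivation, and all its values lie in $[v(x),W+v(y)]$. The tree is regular if the derivation is. Its utilities are rational if $\lambda$ is rational and all words in the derivation are ultimately periodic.*

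### Machines

We store two counter values $i,j$ and the unread part $Z$ of an infinite binary input in the word $1^i01^j0Z$. An *instruction* is one of the following triples $I=(k,\alpha,\beta)$, where $\varepsilon$ is the empty word.

| Operation | Triple |
|---|---|
| do nothing | $(0,\varepsilon,\varepsilon)$ |
| increment counter $k\in\{0,1\}$ | $(k,\varepsilon,1)$ |
| decrement counter $k\in\{0,1\}$ | $(k,1,\varepsilon)$ |
| check that counter $k\in\{0,1\}$ is zero | $(k,0,0)$ |
| read the input bit $b$ | $(2,b,\varepsilon)$ |

The instruction defines a partial map on infinite binary words. We put $f_I(\pi\alpha z)=\pi\beta z$ for $\pi\in(1^*0)^k$, and $f_I(x)=x$ if $x$ has fewer than $k$ zeros. Elsewhere $f_I$ is undefined.

**Definition 7 (Machines).** A *machine* has finitely many *locations*, an initial location $p_0$, and a set of marked locations. Each location has finitely many *moves*. A move is a set of one or two pairs $(I,p')$, where $I$ is an instruction and $p'$ a location.

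A *run* on an input $X$ is a tree with root $(p_0,00X)$. For every node $(p,c)$, there is a move of $p$ whose instructions are all defined at $c$, and the children of the node are the corresponding pairs $(p',f_I(c))$. The run is *accepting* if every branch visits marked locations finitely often. An input is *proper* if it contains infinitely many ones.

A move with two pairs is a universal *fork*. Note that runs have no leaves.

A *transducer* is a finite deterministic automaton, with a partial transition function, that writes one bit for each bit it reads. Let $g_\sigma$ be the partial map on infinite words computed from its state $\sigma$.

**Lemma 4.** *Each $f_I$ is strictly increasing on its domain. Moreover, there is a transducer state $\sigma_I$ with $g_{\sigma_I}(x)=0f_I(x)$, the two sides having the same domain.*

Let $\iota$ be the state of the one-state identity transducer. A machine determines the following block system.

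- Each transducer state $\sigma$ gives two sorts $\sigma$ and $\bar\sigma$. A transition from $\sigma$ to $\tau$ that reads $d$ and writes $d'$ gives $\sigma$ the option $\{(d;\tau;d')\}$ and gives $\bar\sigma$ the option $\{(d';\bar\tau;d)\}$.
- Each location is a sort, with one option per move. This option consists of $(0;\iota;0)$ and, for each $(I,p')$ in the move, the row $(0;\sigma_I,p',\bar\sigma_I;0)$.

The next two lemmata concern any realization of a specification that includes this block system.

**Lemma 5.** *Let $m$ be a block.*

1. *If $m$ has sort $\sigma$, then $\mathrm{lo}(m)\le v(x)$ and $v(g_\sigma(x))\le\mathrm{hi}(m)$ for some $x\in\operatorname{dom}g_\sigma$.*
2. *If $m$ has sort $\bar\sigma$, then $\mathrm{lo}(m)\le v(g_\sigma(y))$ and $v(y)\le\mathrm{hi}(m)$ for some $y\in\operatorname{dom}g_\sigma$.*
3. *If the sort of $m$ is a location, then $\mathrm{lo}(m)\le\mathrm{hi}(m)$.*

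*Proof.* For (1), apply Lemma 2 repeatedly. We obtain blocks $m=m^0,m^1,\dots$ and a computation from $\sigma$ that reads some word $x$ and writes $x'=g_\sigma(x)$. For every $t$,

$$\mathrm{lo}(m)\le\delta\sum_{j<t}x_j\gamma^j+\gamma^t\,\mathrm{lo}(m^t),\qquad\delta\sum_{j<t}x'_j\gamma^j+\gamma^t\,\mathrm{hi}(m^t)\le\mathrm{hi}(m).$$

Let $t\to\infty$ and use boundedness. The branch through the $m^t$ need not be a history. Part (2) is symmetric. For (3), the row $(0;\iota;0)$ and part (1) give

$$\mathrm{lo}(m)\le\gamma\,\mathrm{lo}(m_1)\le\gamma v(x)\le\gamma\,\mathrm{hi}(m_1)\le\mathrm{hi}(m).\qquad\square$$

We say that a block $m$ *holds* the word $c$ if $\mathrm{hi}(m)\le v(0c)\le\mathrm{lo}(m)$.

**Lemma 6 (exact simulation).** *Suppose that a block $m$ holds $c$ and uses the option of a move containing $(I,p')$. Then $f_I(c)$ is defined, and some proper descendant of $m$ of sort $p'$ holds $f_I(c)$.*

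*Proof.* Apply Lemma 2 to $(0;\sigma_I,p',\bar\sigma_I;0)$, obtaining $m_1,m_2,m_3$. Lemma 5 gives words $x$ for $m_1$ and $y$ for $m_3$, both in the domain of $f_I$. At the two ends of the row,

$$\gamma v(c)\le\mathrm{lo}(m)\le\gamma\,\mathrm{lo}(m_1)\le\gamma v(x),\qquad\gamma v(y)\le\gamma\,\mathrm{hi}(m_3)\le\mathrm{hi}(m)\le\gamma v(c).$$

Hence $y\le c\le x$. In the middle of the row,

$$v(0f_I(x))\le\mathrm{hi}(m_1)\le\mathrm{lo}(m_2)\le\mathrm{hi}(m_2)\le\mathrm{lo}(m_3)\le v(0f_I(y)).\tag{1}$$

Since $v$ and $f_I$ are strictly increasing, this gives $x\le y$. So $x=y=c$, and every term of (1) equals $v(0f_I(c))$. Thus $m_2$ holds $f_I(c)$. $\square$

### The Reduction

It remains to start the machine. The start label is the list $\langle\mathrm{Low},\mathrm{Mid},\mathrm{High}\rangle$, and depths are now counted from it. Its parts are as follows.

- $\mathrm{Low}$ is an endless track that never pays $1$.
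- $\mathrm{High}$ is an endless track that pays only at depth $N+10$, and so collects $\gamma W$.
- $\mathrm{Mid}$ is free, with the rule $\mathrm{Mid}\to\mathrm{Go}\mathbin{\&}\langle\mathrm{Tape},\mathrm{Sp}(\gamma W)\rangle$.
- $\mathrm{Go}$ is a track that never pays $1$ and reaches $p_0$ at depth $N$.
- $\mathrm{Tape}$ continues forever by unary rules. It may pay either bit at the depths $(j+4)N+14$ for $j\ge0$, and pays $0$ elsewhere. If the bits chosen form the word $X$, it collects $\gamma v(000X)$.

Finitely many labels suffice for $\mathrm{Tape}$, and these are the tape labels. The marked labels are the marked locations. For a machine $\mathcal A$, let $\phi_{\mathcal A}$ be the formula that Lemma 1 assigns to this specification.

**Lemma 7 (reduction).**

1. *If $\phi_{\mathcal A}$ has a $\lambda$-model, then $\mathcal A$ has a run on a proper input. If the model is full, this run can be chosen accepting.*
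2. *If $\mathcal A$ has an accepting run on a proper input $X$, then $\phi_{\mathcal A}$ has a full $\lambda$-model. If the run is regular and $X$ is ultimately periodic, the model can be chosen finite-state, and also integral when $\lambda$ is rational.*

*Proof.* (1) Take a realization at $m_0$. Measure values from $o(m_0)$, in units of $\lambda^{|m_0|}$. By (R3), there is a moment $a$ labelled $\mathrm{Mid}$ with $0\le\inf(a)\le\sup(a)\le\gamma W$. Among its descendants, choose a tape moment and a spacer that are ordered as in (R3).

Take any history through that tape moment. Its value is $t=o(a)+\gamma v(000X)$ for some $X$, and $X$ is proper by (R4). The spacer has a value of at least $t+\gamma W$. Hence $t=0$, and all values through $a$ lie in $[t,t+\gamma W]$. Following $\mathrm{Go}$ from $a$, we reach a block of sort $p_0$ with origin $o(a)$. By the definitions of $\mathrm{lo}$ and $\mathrm{hi}$, it holds $00X$.

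Lemma 6 now builds a run on $X$ level by level. Each branch of the run corresponds to an increasing sequence of moments. In a full model this sequence lies on a history, so (R4) makes the run accepting.

(2) We turn the run into a derivation. A node $(p,c)$ becomes $(p,0c,0c)$, with the option of the move used. For the row $(0;\iota;0)$, take $z_0=z_1=c$. For the row of $(I,p')$, take $z_0=z_3=c$ and $z_1=z_2=0f_I(c)$. The remaining nodes have the form $(\sigma,x,g_\sigma(x))$ or $(\bar\sigma,g_\sigma(x),x)$, and they follow the computation of the transducer on $x$.

Attach the tree from Lemma 3 to the end of $\mathrm{Go}$, and let $\mathrm{Tape}$ spell $X$. Choose the utility of $\mathrm{Mid}$ so that its origin is $-\gamma v(000X)$. Then the tape has value $0$, and all values through $\mathrm{Go}$ lie in $[0,\gamma W]$. Place the two values of $\mathrm{Sp}(\gamma W)$ at $0$ and $\gamma W$.

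The three new instances of (R3) hold. They are clean because each involves this spacer. Condition (R4) holds because $X$ is proper and the run is accepting. Lemma 1 now gives a full model.

If the run is regular and $X$ is ultimately periodic, all words in the derivation are suffixes of finitely many ultimately periodic words. The derivation is then regular, and the model is finite-state. For rational $\lambda$ its finitely many utilities are rational, so a positive affine map makes it integral. $\square$

*Proof of Theorem 1.* Two-counter machines simulate Turing machines step by step [12]. We may therefore describe a machine by any algorithm that uses input reads and forks. To *idle* is to loop at an unmarked location. To *fail* is to enter a location without moves. Proper inputs $0^{f(0)}10^{f(1)}1\dots$ correspond to functions $f:\mathbb N\to\mathbb N$, and $f{\restriction}t$ denotes the first $t$ values of $f$.

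(1) Given a Turing machine $e$, let $\mathcal A_e$ simulate one step of $e$ for each $0$ it reads. At the first $1$, it idles if $e$ has halted and fails otherwise. No location is marked. Then $\mathcal A_e$ has a run on a proper input iff $e$ halts. In that case it has a regular accepting run on some $0^t1^\omega$. By Lemma 7, $\neg\phi_{\mathcal A_e}\in L$ iff $e$ does not halt.

(2) Every $\Sigma^1_1$ set has the form $\{e:\exists f\,\forall t\;P(e,f{\restriction}t)\}$ with $P$ decidable [15]. Let $\mathcal A_e$ read the values of $f$ in turn, and fail if $P$ is ever false. No location is marked. By Lemma 7, $\phi_{\mathcal A_e}$ is satisfiable in $\mathcal C$ iff $e$ is in the set.

(3) Every $\Sigma^1_2$ set has the form $\{e:\exists f\,\forall g\,\exists t\;P(e,f{\restriction}t,g{\restriction}t)\}$ with $P$ decidable [15]. At stage $t$, the machine $\mathcal A_e$ has stored $f{\restriction}t$ and $g{\restriction}t$. If $P$ holds, it idles. Otherwise it visits a marked location once, reads $f(t)$, and generates $g(t)$. To do so it starts from $0$ and repeatedly forks between keeping the current number and adding one.

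A branch that adds one forever sees no further mark. So a branch has infinitely many marks exactly when it generates a function $g$ for which $P$ never holds. Hence $\mathcal A_e$ has an accepting run on a proper input iff $e$ is in the set. Lemma 7 completes the proof. $\square$

The models built in Lemma 7 offer at most two choices at each moment, and their valuations depend only on moments. Imposing these restrictions therefore does not restore axiomatizability. The three lower bounds are exact.

**Theorem 2 (exact complexity).** *For computable $\lambda$, validity is $\Pi^1_1$-complete over all $\lambda$-models and $\Pi^1_2$-complete over full $\lambda$-models. For rational $\lambda$, validity over integral finite-state $\lambda$-models is $\Pi^0_1$-complete.*

Nor does it help to keep only the principles common to all discount factors.

**Corollary 1.** *Validity over all $\lambda$-models for all $\lambda\in(0,1)$ is $\Pi^1_1$-complete. Restricted to full models, it is $\Pi^1_2$-complete.*

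## 4 Transformations to Discounted Models

We now show that discounting leaves no trace without the constants. A *neutral frame* is a frame that designates, for each agent and moment, a non-empty set of *ideal* choices. This is what conditions (D8)–(D11) of [4] amount to on our frames. On a neutral frame, $\otimes_i\phi$ holds iff all ideal choices of $i$ guarantee $\phi$.

Van Berkel and Lyon represent such obligations by choosing utilities separately at each moment. The following construction uses one discounted value for each history.

**Theorem 3 (representation).** *For every neutral frame and every $\lambda\in(0,1)$, there is a bounded $r$ under which the dominance ought coincides with the neutral ought, for all valuations.*

*Proof.* Put $\eta=\min(\lambda,1/(n+2))$. For $m'\in\mathrm{Suc}(m)$, let $c(m')$ be the number of agents whose choice containing $m'$ is ideal. For a function $\rho:T\to[0,n/(2(1-\eta))]$, define

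$$b^+(m)=\sup_{m'\in\mathrm{Suc}(m)}\bigl(c(m')+\eta\rho(m')\bigr),\qquad b^-(m)=\inf_{m'\in\mathrm{Suc}(m)}\bigl(c(m')-\eta\rho(m')\bigr).$$

The map $\rho\mapsto(b^+-b^-)/2$ preserves this set of functions, and it contracts the supremum distance by the factor $\eta$. Let $\rho$ be its fixed point. Note that $2\eta\rho\le n/(n+1)<1$.

Set $z=r=0$ at the root. For $m'\in\mathrm{Suc}(m)$, put

$$z(m')=z(m)+\eta^{|m|}\Bigl(c(m')-\tfrac{b^+(m)+b^-(m)}2\Bigr),\qquad r(m')=\frac{z(m')-z(m)}{\lambda^{|m'|}}.$$

Since $\eta\le\lambda$, the function $r$ is bounded. Also $U(h)=\lim_t z(h_t)$.

Let $J(m)$ be the closed interval with centre $z(m)$ and radius $\eta^{|m|}\rho(m)$. By the fixed-point equation, $J(m)$ is the least closed interval containing $J(m')$ for all successors $m'$. The lengths tend to zero uniformly with depth, and every moment lies on a history. Hence $J(m)=[\inf(m),\sup(m)]$.

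Fix $m$, an agent $i$, and a state $S$. For each choice $K$ of $i$, the function $c$ is constant on $K\cap S$. So the intervals $J(m')$ with $m'\in K\cap S$ share one centre, and their radii are below $\eta^{|m|}/2$. This centre is the same for all ideal $K$, and it is lower by $\eta^{|m|}$ for all other $K$. Two facts follow.

- If $K$ is not ideal and $K'$ is ideal, then $K\prec K'$.
- If $K,K'$ are ideal and $K\preceq K'$, then all the radii involved are zero, so $K'\preceq K$.

Thus no ideal choice is strictly dominated. If clause 5 holds for $\phi$, every ideal choice must therefore guarantee $\phi$. Conversely, if all ideal choices guarantee $\phi$, any ideal $K'$ witnesses clause 5, since only ideal choices weakly dominate it. $\square$

In particular, discounted utilities can give every agent a violable obligation at every moment, whatever has been violated before. The obstacle to contrary-to-duty reasoning described in [4] does not arise.

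**Corollary 2.** *For every $\lambda\in(0,1)$, a formula without $\mathsf{bad}$ and $\mathsf{good}$ is valid on all (full) $\lambda$-models iff it is valid on all (full) neutral frames.*

## 5 Conclusion and Future Work

We have studied the dominance ought for discounted sums of bounded real utilities on discrete trees. In the language of TDS, this semantics has exactly the neutral validities. With two named utility levels, it has no recursive axiomatization for any discount factor, even over finite-state models. Over full trees, not even an effective list of rules with countably many premises can be complete, since derivability from such rules is $\Pi^1_1$.

Our spacers use unnamed utilities that depend on the computation being simulated. The results therefore do not cover a range of momentary utilities that is finite and fixed in advance, such as $\{0,1\}$. That case appears related to the target discounted-sum problem [6]. We also leave open the language with a single constant, and utilities summed over a bounded horizon.

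## A Proofs

**Proof of Lemma 1.** Use one variable for each rule, and a further variable $z$. Each label stands for the disjunction of the rules having it as left side. Define

$$\chi=(z\land\mathsf G\neg z)\lor(\neg z\land\mathsf Gz),\qquad\mathrm{nx}(q)=\langle1\rangle\bigl(\mathsf F(\chi\land q)\land\neg\mathsf F\mathsf F\chi\bigr).$$

Let $\theta$ be the conjunction of the following.

- (a) Exactly one rule holds, and $R\to\Box R$ for each rule $R$.
- (b) $\Diamond\chi$.
- (c) $q\to\mathsf{bad}$ if $q$ pays $0$, and $q\to\mathsf{good}$ if $q$ pays $1$.
- (d) $R\to\Diamond\mathrm{nx}(q')\land\Diamond\mathrm{nx}(q'')\land\bigwedge_{q\notin\{q',q''\}}\neg\mathrm{nx}(q)$, for each rule $R$ with right-hand labels $q',q''$.
- (e) $\neg(\mathrm{nx}(q)\land\mathrm{nx}(q'))$ for $q\ne q'$.
- (f) $R\to\otimes_1\mathrm{nx}(q'')$, for each rule $R$ with right side $q'<q''$.
- (g) $q\to\mathsf F\,\mathsf{good}$, for each tape label $q$.

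With $q_0$ the start label, put

$$\phi=q_0\land\Box(\theta\land\mathsf G\theta)\land\Box\mathsf F\mathsf G\bigwedge_{q\text{ marked}}\neg q.$$

The formula $\chi$ marks the last change of $z$, so it holds at most once on a history. Hence $\mathsf F(\chi\land q)\land\neg\mathsf F\mathsf F\chi$ says exactly that $\chi\land q$ holds at the next world. If (a) and (b) hold at all successors of $m$, it follows that:

> $(*)$ $\mathrm{nx}(q)$ holds at $(m,h)$ iff the choice of agent 1 through which $h$ passes contains a moment labelled $q$.

(1) Suppose $\phi$ holds at $(m_0,h)$. Then $\theta$ holds at every world at $m_0$ or at a descendant of $m_0$. Item (a) assigns the rules. Item (c) gives (R1), and (d) with $(*)$ gives (R2). Item (g) and the last conjunct of $\phi$ give (R4).

For (R3), item (e) and $(*)$ show that all moments in a choice of agent 1 have the same label. Take a choice $K$ labelled $q'$. It does not guarantee $\mathrm{nx}(q'')$, so (f) gives a choice $K'\succ K$ labelled $q''$. Take any state $S$. By independence there are $m'\in K\cap S$ and $m''\in K'\cap S$. They satisfy $\sup(m')\le\inf(m'')$.

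(2) Recursively replace each successor by two copies, with $z$ true at one and false at the other. Both copies keep the rule and the utility of the original. Each such pair is a choice of agent 1 and of $Ag$. Every other agent has a single choice. Let all branches be histories.

Item (b) holds because a branch can give $z$ the opposite value forever. So $(*)$ applies, and all parts of $\phi$ other than (f) are immediate.

The values through a copy are those through its original. At a rule with right side $q'<q''$ there are exactly two choices, $K$ labelled $q'$ and $K'$ labelled $q''$. Condition (R3) gives $K\preceq K'$, and cleanness gives $K'\not\preceq K$. So (f) holds. Finally, the copying preserves regularity. $\square$

**Proof of Lemma 2.** Measure values from $o(m)$, in units of $\lambda^{|m|}$. By (R2) and repeated use of (R3), there are descendants $a_0,\dots,a_{2k}$ of $m$ at which the items of the row's list begin, with $\sup(a_j)\le\inf(a_{j+1})$. Taking one history through each track of a spacer gives

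$$\sup(a_{2i})-\inf(a_{2i})\ge\ell_i.$$

Follow $\mathrm{Tr}_i$ from $a_{2i-1}$ to a block $m_i$. The values through $m_i$ are among those through $a_{2i-1}$. Therefore

$$\inf(m)+\ell_0\le\inf(m_1),\qquad\sup(m_i)+\ell_i\le\inf(m_{i+1}),\qquad\sup(m_k)+\ell_k\le\sup(m).$$

In our units, $\inf(m)=\mathrm{lo}(m)$ and $\sup(m)=W+\mathrm{hi}(m)$. The origin of $m_i$ is $s_i$, so

$$\inf(m_i)=s_i+\gamma\,\mathrm{lo}(m_i),\qquad\sup(m_i)=s_i+\gamma W+\gamma\,\mathrm{hi}(m_i).$$

Substituting these expressions and the definitions of the $\ell_i$ gives the claim. $\square$

**Proof of Lemma 3.** Unfold the rules of the chosen options, with one successor for each right-hand label. Only the utilities of the spacers remain to be chosen. They do not affect the origin of any block.

To a block $m$ with triple $(p,x,y)$, attach the *window* $o(m)+\lambda^{|m|}[v(x),W+v(y)]$. It has positive length, since $v(x)<W$. Consider a row at $m$, and measure from $o(m)$ in units of $\lambda^{|m|}$. The windows of the row's blocks are

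$$[\,s_i+\gamma v(z_{i-1}),\ s_i+\gamma W+\gamma v(z_i)\,],\qquad i=1,\dots,k.$$

We have $v(x)=d\delta+\gamma v(z_0)$ and $v(y)=d'\delta+\gamma v(z_k)$. So these windows lie in order inside the window of $m$, and they leave gaps of lengths exactly $\ell_0,\dots,\ell_k$.

Choose the utility of each spacer so that its two values are the endpoints of its gap. If the spacer begins at depth $j\le8$ and the gap begins at $a\in[0,2W]$, this utility is

$$\lambda^{-j}\Bigl(a-\sum_{b\in B}\lambda^b\Bigr).$$

Its absolute value is at most $2W\lambda^{-8}\le2$. It depends only on the data of the derivation node and its children, which proves the claims on regularity and rationality.

A branch through a block $m$ either enters a spacer or meets infinitely many blocks. In the first case, its value lies in the window of $m$ because the windows are nested. In the second case, its value is the limit of the origins of those blocks. Their windows are closed and nested, and the window of a block $m'$ lies within $2W\lambda^{|m'|}$ of $o(m')$. So the value again lies in the window of $m$.

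Thus the items of each list take their values in consecutive intervals, which gives (R3). The right side of every $<$-rule includes the last spacer of its list, whose two values differ. This gives the strict inequality required for cleanness. $\square$

**Proof of Lemma 4.** Let $I=(k,\alpha,\beta)$, and let $x<x'$ be in the domain of $f_I$. If their longest common prefix has fewer than $k$ zeros, then $f_I$ changes neither word up to and including their first difference. Otherwise $x=\pi\alpha z$ and $x'=\pi\alpha z'$ with $z<z'$, and so $\pi\beta z<\pi\beta z'$. In both cases $f_I(x)<f_I(x')$.

The transducer counts zeros up to $k$ and keeps a buffer, initially $0$. At each step it appends the input bit to the buffer, and then removes and writes the first bit of the buffer. It deviates once, immediately after $k$ zeros have been read. If $\alpha=\varepsilon$, it appends $\beta$ at that point. If $\alpha$ is a bit, it requires the next input to be $\alpha$ and appends $\beta$ in its place. The initial bit compensates for a possible deletion, and the buffer never holds more than three bits. $\square$

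**Proof of Theorem 2.** The lower bounds are given by Theorem 1. We bound the complexity of satisfiability for a formula $\phi$.

*All models.* Regard a model $M$ as a first-order structure on its worlds. It has predicates for the variables and constants. Its relations express having the same moment, belonging to the same choice (for each agent and for $Ag$), being later on the same history, and comparison of values. Every formula has a first-order translation, since choices and states can be quantified through their worlds.

Take a countable elementary substructure containing a world that satisfies $\phi$. It is closed under immediate successors and predecessors along histories. So it consists of all worlds on a countable set of histories. Independence of agents is a first-order property. Restricting $M$ to these histories and their moments therefore gives a countable $\lambda$-model $M_0$ that agrees with $M$ on all formulae.

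A countable model, together with a truth assignment for the subformulae of $\phi$, can be coded by a set of natural numbers. For computable $\lambda$, the relation $U(h)\le U(h')$ is arithmetical in the code. Hence so is the correctness of the code, and satisfiability is $\Sigma^1_1$.

*Full models.* The *type* of a world is the set of subformulae of $\phi$ true there. Call a branch $b$ of a countable model *fillable* if there are types $\tau_0,\tau_1,\dots$ such that:

- **(F1)** $\tau_t$ is the type of some world $(b_t,h)$ with $h_{t+1}=b_{t+1}$.
- **(F2)** A subformula $\mathsf G\psi$ is in $\tau_t$ iff $\psi\in\tau_s$ for all $s>t$. The same holds for $\mathsf H\psi$ with $s<t$.

We claim that $\phi$ has a full model iff it has a countable model in which every branch is fillable.

Suppose that $M$ is full, and take $M_0$ as above. A branch $b$ of $M_0$ is a history of $M$, and its types in $M$ satisfy (F2). For (F1), choose a world $w$ of $M_0$ at $b_{t+1}$. In $M$, some world at the same moment as $w$ has an immediate predecessor of type $\tau_t$. By elementarity, this also holds in $M_0$.

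Conversely, let $M_0$ be a countable model of $\phi$ with all branches fillable. Add every missing branch as a history, choose a filling for it, and interpret the variables of $\phi$ accordingly. Assign old worlds their old types. By (F1), each world has an old *twin* with the same moment, the same next moment and the same assigned type. Since $r$ is bounded, each new value through a moment is a limit of old values through that moment. So all suprema, infima and dominance relations are unchanged.

By induction, a subformula holds at a world iff it belongs to the assigned type. Variables are immediate, and constants and Boolean connectives are handled by the twin. The cases $\mathsf G$ and $\mathsf H$ follow from (F2). The truth of $\Box\psi$, $[i]\psi$, $[Ag]\psi$ and $\otimes_i\psi$ depends only on the moment, the next moment, dominance, and which choices guarantee $\psi$. By the induction hypothesis and the existence of twins, these data are the same as for the twin in $M_0$. This proves the claim.

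Form the infinite word whose $t$-th letter is the set of types allowed by (F1). A Büchi automaton computable from $\phi$ can guess the $\tau_t$ and check (F2). By McNaughton's theorem [11], it is effectively equivalent to a deterministic Muller automaton. Fillability is therefore arithmetical in $b$ and the code of the model. Satisfiability now has the form "there is a code such that for all $b$ an arithmetical condition holds", which is $\Sigma^1_2$.

*Integral finite-state models.* These can be enumerated. The greatest discounted value from a vertex $a$ is given by the unique solution of the equations

$$V(a)=r(a)+\lambda\max_{a\to a'}V(a').$$

The least value is obtained likewise with $\min$. For rational $\lambda$, both can be computed exactly by trying all selections of successors. So dominance is computable. The truth clauses then translate into monadic second-order logic over a regular tree, which is decidable [14]. Hence satisfiability is $\Sigma^0_1$. $\square$

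**Proof of Corollary 1.** For the upper bounds, include $\lambda$ in the code used for Theorem 2.

For the lower bounds, take $N=15$, which is admissible for $\lambda=1/2$. Introduce a new start label paying $0$, and count the depths of the starting devices from it. Its $\&$-rule leads to the old starting list and to a list $\langle A,B\rangle$. Here $A$ is a periodic chain of unary rules paying exactly at the depths $jN+2$ for $j\ge1$, and $B$ is an endless track paying only at depth $3$.

For $\lambda=1/2$, the value of $A$ is strictly below that of $B$, so Lemma 7(2) still holds. In a model with any discount factor $\lambda$, the new list forces $\lambda^N/(1-\lambda^N)\le\lambda$, and hence $\gamma<1/2$. This is the only condition on $\gamma$ used in Lemmata 2, 5, 6 and 7(1). Positivity of the spacer lengths was needed only to construct models. The reductions of Theorem 1 therefore apply. $\square$

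**Proof of Corollary 2.** Theorem 3 turns a neutral countermodel into a $\lambda$-countermodel on the same frame.

Conversely, take a $\lambda$-model and a formula $\phi$ without constants. The dominance ought is a normal modality, and it validates the following two schemata [8, 13]:

$$\otimes_i\psi\to\Diamond[i]\psi,\qquad\Box([i]\psi\to[i]\psi')\to(\otimes_i\psi\to\otimes_i\psi').$$

For each $m$ and $i$, let $\hat\psi$ be the conjunction of all $\psi$ such that $\otimes_i\psi$ is a subformula of $\phi$ true at $m$. Then $\otimes_i\hat\psi$ holds at $m$. Declare ideal the choices that guarantee $\hat\psi$. By the first schema, there is at least one. By the second schema and the choice of $\hat\psi$, a subformula $\otimes_i\psi'$ is true at $m$ iff all ideal choices guarantee $\psi'$. By induction, the resulting neutral model agrees with the given model on all subformulae of $\phi$. $\square$
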